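\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Me}{\mathcal{M}}
\newcommand{\Tower}{\textsc{Tower}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Prev}{\mathsf{Prev}}
\newcommand{\Diff}{\mathsf{Diff}}
\newcommand{\Mix}{\mathit{Mix}}

\title{A Dichotomy by Word Lengths for the Determinacy\\ of Finite Regular Path Queries}
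\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G{\l}uch, Marcinkowski and Ostropolski-Nalewaja proved that query determinacy is undecidable for Regular Path Queries, even for finite unions of paths. We find the decidable side of this problem. Let the query be a finite union of non-empty paths, and let each view be a regular language that is either infinite or consists of words of one length. Then finite and unrestricted determinacy coincide, and the problem is decidable and \Tower-complete. No other set of word lengths can be admitted: for each finite set $P$ of at least two numbers, allowing one view whose set of lengths is $P$ brings undecidability back. Nor can the query be infinite: for arbitrary regular queries and the same class of views, unrestricted determinacy is $\Pi^1_1$-complete.
\end{abstract}

\section{Introduction}

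\paragraph*{Query determinacy problem (QDP).}
The owner of a graph database publishes the answers to several queries, called \emph{views}, and keeps the database hidden. A user needs the answer to one more query. Is the published information always enough? In this paper all queries are Regular Path Queries (RPQs). Such a query is a regular language $L$, and its answer $L(\D)$ consists of the pairs of vertices of $\D$ joined by a path labelled with a word of $L$.

\medskip\noindent
\fbox{\parbox{0.97\linewidth}{
\textbf{Given:} a finite set $\Q$ of regular languages (the views) and a regular language $Q_0$ (the query). We always assume that $Q_0$ does not contain the empty word.

\textbf{Question:} does $\Q$ \emph{determine} $Q_0$? That is, do any two databases on which all the views have equal answers also give equal answers to $Q_0$?}}

\medskip\noindent
In the \emph{finite} version only finite databases are compared. In the \emph{unrestricted} version, our default, they may be infinite.

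\subsection{The context}

\paragraph*{QDP for fragments of SQL.}
Determinacy is undecidable for unions of conjunctive queries \cite{NSV10} and for conjunctive queries \cite{GM15,GM16}. Decidable cases are few. One is that of conjunctive views with one free variable \cite{NSV10}. Another is Afrati's theorem \cite{A11}, which covers the case where the query and each view is a single word. Pasail\u{a} \cite{P11} extended it to conjunctive queries, with the views still single words.

\paragraph*{QDP for Regular Path Queries.}
The problem was posed in \cite{CGLV02}. Its monotone variant is decidable and leads to Datalog rewritings \cite{CGLV02,FSS15}. Over a one-letter alphabet, Francis \cite{F17} decides whether a single word is determined, provided that it is long enough compared with the views. He has also proved decidability for trail and shortest walk semantics, where queries return whole walks \cite{F26}.

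For the problem as stated above, G{\l}uch, Marcinkowski and Ostropolski-Nalewaja proved undecidability in \cite{GMO18}, leaving open the exact complexity of the unrestricted version. In \cite{GMO19} they showed that undecidability persists when all the languages are finite, and concluded that Afrati's theorem leaves little room for generalisation. Apart from the asymptotic result of \cite{F17}, we know of no extension of that theorem to views with union or star.

\subsection{Our contribution}

We give such an extension and show that, in terms of word lengths, it is the largest possible. The \emph{length set} of a language $L$ is $\{|u| : u\in L\}$. We call $L$ \emph{homogeneous} if its length set has at most one element, and \emph{tame} if $L$ is homogeneous or infinite. For example, $ab+cd$, $(a+b)c$ and $a(b+cd)^*$ are tame, while $a+bc$ is not. Every regular expression in which union occurs only between letters or under a star is tame.

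\begin{theorem}\label{main}
Consider the instances of QDP in which $Q_0$ is finite and all the views are tame.
\begin{enumerate}[(i)]
\item Finite and unrestricted determinacy coincide. When they hold, $Q_0$ has a first order rewriting in terms of the views.
\item Determinacy is decidable and \Tower-complete. It is \Tower-hard already when all the views are homogeneous.
\end{enumerate}
\end{theorem}

So the problem is decidable but not elementary. More precisely, if the words of $Q_0$ have length at most a constant $m$, it is in $(m+1)$-\textsc{ExpTime}, and it is $j$-\textsc{ExpTime}-hard for $m=12j+46$. The smallest counterexample to determinacy can also have non-elementary size.

A view which is not tame has a finite length set with at least two elements. Every such set is fatal.

\begin{theorem}\label{wild}
Fix a finite set $P\subseteq\N$ with $|P|\geq 2$. Finite and unrestricted determinacy are both undecidable for instances in which $Q_0$ is finite, one view has length set $P$, and all the other views are homogeneous.
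\end{theorem}

The two theorems form a dichotomy. Prescribe any family of admissible length sets for the views, containing all singletons. Then determinacy of finite queries is decidable if and only if the family has no finite member with two or more elements. Theorem~\ref{wild} also contains the undecidability theorem of \cite{GMO19}.

The remaining two results show what happens when the query is made simpler or more complicated.

\begin{theorem}\label{word}
A set of tame views determines a single word $w$ if and only if those of its views that consist of a single word determine $w$. This can be decided in polynomial time.
\end{theorem}

\begin{theorem}\label{pi}
For arbitrary regular $Q_0$, unrestricted determinacy is $\Pi^1_1$-complete. It is $\Pi^1_1$-hard already for tame views.
\end{theorem}

Theorem~\ref{pi} settles the question left open in \cite{GMO18}. It implies that unrestricted RPQ determinacy has no effective, sound and complete proof system.

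\medskip\noindent
\textbf{Remark.} Paths may repeat vertices throughout this paper. Unlike \cite{GMO19}, we use structures with loops, and we claim nothing about the simple path semantics.

\paragraph*{Organization of the paper.}
Section~\ref{relates} explains the ideas and their origins, and Section~\ref{prelim} fixes notation. The positive results are proved in Sections~\ref{small} and~\ref{single}. Section~\ref{equations} provides a tool shared by all our reductions. Sections~\ref{layered}--\ref{source} prove \Tower-hardness, Section~\ref{onewild} proves Theorem~\ref{wild}, and Section~\ref{infinite} proves Theorem~\ref{pi}.

\section{How this paper relates to \cite{GMO18} and \cite{GMO19}}\label{relates}

Both earlier proofs force a counterexample to contain arbitrarily long paths, but by different means. In \cite{GMO18} all the views are tame and the query is infinite. In \cite{GMO19} the query is finite, and paths grow thanks to views that contain words of different lengths. Theorem~\ref{main} says that no undecidability proof can do without both devices.

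The reason is simple. Infinite views turn out to be useless for a finite query; for one-letter alphabets and single-word queries this was shown by Francis \cite{F17}. Homogeneous views allow us to bound the depth of a counterexample. Finally, a counterexample survives gluing together its bisimilar vertices, and in bounded depth only finitely many vertices remain. Bisimulation is a familiar tool for path queries and path constraints \cite{MS99,ADR03}. The game of Escape used in \cite{GMO18,GMO19} never glues vertices, and we will not need it.

The lower bound cannot use long paths, so it forces a shallow structure to be extremely wide. We use nested counters, an idea of Stockmeyer \cite{S74} which is also behind the non-elementary bounds for asynchronous games \cite{GGMW13} and for the fluted fragment \cite{PST19}. The difficulty here is that a path query cannot look at two parallel paths at once, so it cannot even forbid a counter to give two values to one digit. We solve this by making each counter display its digits twice, once to its predecessors and once to its successors.

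From \cite{GM15,GMO18,GMO19} we take red-green structures and the trick with cold and warm letters, of which Lemma~\ref{temp} is a general form. The shortcut edges in Section~\ref{onewild} play the role of the edges $x$ and $y$ of \cite{GMO19}. The word problem for semigroups was used for related purposes in \cite{BFW98,FSS15}. Implication between equations of regular expressions is known to be $\Pi^1_1$-complete \cite{K02,HK03}; the new point in Theorem~\ref{pi} is that determinacy inherits this complexity.

\section{Preliminaries and notations}\label{prelim}

\paragraph*{Structures and queries.}
A \emph{structure} is a directed graph whose edges are labelled with letters of a finite alphabet $\Sigma$. We write $u(x,y)$ if a path labelled with the word $u$ leads from $x$ to $y$, and $L(x,y)$ if this holds for some $u\in L$. For the empty word, $\varepsilon(x,y)$ means $x=y$. The length of a shortest directed path from $x$ to $y$ is $\dist(x,y)$. Languages are given by regular expressions, with $+$ for union.

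\paragraph*{Red-green structures.}
A \emph{red-green structure} consists of two structures, a green one and a red one, on the same vertices. We write $G(L)(x,y)$ and $R(L)(x,y)$ for $L(x,y)$ evaluated in the respective colour. The structure \emph{respects} $L$ if $G(L)$ and $R(L)$ are the same relation. A \emph{counterexample} is a red-green structure that respects all the views and has vertices $a,b$ such that $G(Q_0)(a,b)$ holds and $R(Q_0)(a,b)$ does not.

\begin{lemma}[\cite{GMO18,GMO19}]
$\Q$ determines (finitely determines) $Q_0$ if and only if there is no counterexample (no finite counterexample).
\end{lemma}

The two colours are just the two databases. If some view contains $\varepsilon$, equal views imply equal vertex sets. Otherwise the vertex sets can be made equal by adding isolated vertices.

\paragraph*{Complexity.}
Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class \Tower{} consists of the problems decidable in time $\exp_{p(n)}(1)$ for some elementary function $p$. Completeness is with respect to elementary reductions \cite{S16}.

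\section{Small counterexamples}\label{small}

In this section $Q_0$ is finite and non-empty, and $m$ is the length of its longest word. A view is \emph{long} if it contains a word longer than $m$, and \emph{short} otherwise. Every infinite view is long.

\subsection{Long views are useless}

\begin{lemma}\label{long}
A counterexample for the short views can be turned into a counterexample for all the views by adding $m$ vertices. Hence removing the long views affects neither finite nor unrestricted determinacy.
\end{lemma}

\begin{proof}
Add new vertices $t_1,\dots,t_m$. Add new arcs $x\to t_1$ and $t_m\to x$ for every old vertex $x$, a loop at every $t_i$, the arcs $t_i\to t_{i+1}$, and the arc $t_m\to t_1$. Each new arc carries every letter in both colours.

Suppose a path visits a new vertex. Every maximal block of old vertices on it is preceded, if at all, by $t_m$, and followed, if at all, by $t_1$. Replace each old vertex other than the two ends by $t_1$ if it comes before the first new vertex, and by $t_m$ otherwise. The result has the same ends and length, and uses new arcs only. So the label of a path that visits a new vertex is available, between the same ends, in both colours. It follows that the short views are still respected, and that the long views are respected on pairs involving a new vertex.

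Any two old vertices are joined by paths of new arcs of every length greater than $m$. So each long view holds on all pairs of old vertices, in both colours. Finally, a path from $a$ to $b$ that visits a new vertex visits all of $t_1,\dots,t_m$. It is longer than $m$, so $R(Q_0)(a,b)$ remains false.
\end{proof}

\subsection{Bounding the depth}

Let $\approx$ be the least congruence on $\Sigma^*$ such that any two words of the same short view are equivalent. Write $[u]$ for the class of $u$. The \emph{depth} of a red-green structure is the supremum of the lengths of its paths, with colours ignored.

\begin{lemma}\label{depth}
Suppose that every word equivalent to a word of $Q_0$ has length at most $d$. If the short views have a counterexample, then they have one of depth at most $d$.
\end{lemma}

\begin{proof}
Let $\M$ be a counterexample, with $G(w)(a,b)$ for some $w\in Q_0$. Define an uncoloured structure $\mathbb{T}$. Its vertices are the pairs $(X,Y)$ of classes with $XY=[w]$. There is a $c$-edge from $(X,Y)$ to $(X',Y')$ if $X'=X[c]$ and $Y=[c]Y'$. Then a path labelled $u$ leads from $(X,Y)$ to $(X',Y')$ exactly when
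\[ X'=X[u] \quad\text{and}\quad Y=[u]Y'. \]
For the ``if'' direction, pass through the vertices $(X[u_1],[u_2]Y')$, where $u=u_1u_2$. Thus all the words of a short view define the same relation in $\mathbb{T}$. Also, every label of a path in $\mathbb{T}$ is a factor of a word in $[w]$, so it has length at most $d$.

Take the product $\M\times\mathbb{T}$, whose edges inherit their colours from $\M$. It has depth at most $d$. A short view holds in a given colour from $(x,s)$ to $(y,t)$ if and only if it holds in that colour from $x$ to $y$ in $\M$, and from $s$ to $t$ in $\mathbb{T}$. So it is respected. There is a green path labelled $w$ from $(a,([\varepsilon],[w]))$ to $(b,([w],[\varepsilon]))$. A red path from $Q_0$ between these vertices would project to one in $\M$.
\end{proof}

\subsection{Bounding the width}

Let $\nu_0=2$ and $\nu_{i+1}=2^{1+2|\Sigma|\nu_i}$.

\begin{lemma}\label{width}
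If a set of views has a counterexample of depth at most $d$, then it has one with at most $\nu_d$ vertices.
\end{lemma}

\begin{proof}
Define the \emph{type} $\tp(x)$ of a vertex by induction on the length of the longest path leaving $x$. It consists of a bit saying whether $x=b$, and of the set of all pairs $(e,\tp(y))$ such that an edge with the coloured label $e$ leads from $x$ to $y$. Vertices from which no path is longer than $i$ have at most $\nu_i$ different types.

Form a red-green structure on the types that occur, with an $e$-edge from $\tau$ to $\tau'$ when $(e,\tau')$ belongs to the set in $\tau$. By induction on $|u|$, for every vertex $x$, type $\tau$ and word $u$,
\[ G(u)(\tp(x),\tau) \iff G(u)(x,y) \text{ for some $y$ of type } \tau, \]
and likewise for red. Hence every respected view remains respected. Since $b$ is the only vertex of its type, $Q_0$ holds from $\tp(a)$ to $\tp(b)$ in green and not in red.
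\end{proof}

The three lemmas together give:

\begin{proposition}\label{bound}
Suppose that every word equivalent to a word of $Q_0$ has length at most $d$. If $\Q$ does not determine $Q_0$, then there is a counterexample with at most $\nu_d+m$ vertices.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}, except for hardness]
An empty query is always determined, so let $Q_0$ be non-empty. Short tame views are homogeneous, so $\approx$ preserves length and Proposition~\ref{bound} applies with $d=m$. Therefore the two versions of determinacy coincide. To decide them, inspect all red-green structures with at most $\nu_m+m$ vertices. This takes time $\exp_{m+1}$ of a polynomial in the size of the instance, which gives both upper bounds.

If $Q_0$ is determined, then by Lemma~\ref{long} it is determined by the short views, which are first order queries. By Craig interpolation, a first order query determined over all structures by first order views has a first order rewriting \cite{NSV10}.
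\end{proof}

Proposition~\ref{bound} reaches somewhat beyond tame views. The algorithm works whenever the classes of the words of $Q_0$ are finite, since these classes, and hence $d$, can then be computed. This happens, for instance, if the letters can be given positive weights so that all words within each short view weigh the same.

\section{When the query is a single word}\label{single}

We now prove Theorem~\ref{word}. Let $w=w_1\dots w_n$ and $w[i,j]=w_{i+1}\dots w_j$. Following Afrati \cite{A11}, let $H$ be the undirected graph on $\{0,\dots,n\}$ in which $i<j$ are adjacent when the language $\{w[i,j]\}$ is a view. It can be computed in polynomial time and depends only on the single-word views. So it suffices to show:

\begin{lemma}
Tame views determine $w$ if and only if $0$ and $n$ are connected in $H$.
\end{lemma}

\begin{proof}
We first recall why this criterion is right for single-word views, as proved in \cite{A11}. Suppose the views are respected and $G(w)(a,b)$. Call $i$ \emph{good} if $R(w[0,i])(a,x)$ and $G(w[i,n])(x,b)$ for some $x$. Then $0$ is good. If $i<j$ are adjacent, the segment $w[i,j]$ can change colour, so $i$ is good if and only if $j$ is. If $n$ is connected to $0$, it is good, which means $R(w)(a,b)$.

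Suppose instead that the component $C$ of $0$ does not contain $n$. Take the vertices $(i,0)$ and $(i,1)$ as \emph{layer} $i$, for $0\le i\le n$. Join layer $i-1$ to layer $i$ by two green and two red edges labelled $w_i$. The green edges preserve the second coordinate. The red ones flip it if exactly one of $i-1$ and $i$ is in $C$, and preserve it otherwise. With $a=(0,0)$ and $b=(n,0)$, this is a counterexample for the single-word views.

Now we take care of the other views. Add vertices $p_i$ and $q_i$ to each layer $i$. For $x$ in layer $i-1$, $y$ in layer $i$ and a letter $c$, add a new $c$-edge from $x$ to $y$, in both colours, whenever
\[ c\neq w_i \quad\text{or}\quad y=p_i \quad\text{or}\quad x=q_{i-1}. \]
Let $x$ be in layer $i$, let $y$ be in layer $j>i$, and let $|u|=j-i$.

If $u\neq w[i,j]$, then a path of new edges labelled $u$ leads from $x$ to $y$. It runs through the $p$'s up to a position where the two words differ, and through the $q$'s after it. Hence a homogeneous view with at least two words holds, in both colours, on all pairs whose layers are at the right distance. So it is respected.

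If $u=w[i,j]$, consider a path labelled $u$ from $x$ to $y$ that uses a new edge. This edge enters some $p$ or leaves some $q$. In the first case the path stays among the $p$'s until its end. In the second it has been among the $q$'s since its start. So $y=p_j$ or $x=q_i$, and in either case a path of new edges labelled $u$ leads from $x$ to $y$. Hence the single-word views remain respected, and no red path labelled $w$ has appeared from $a$ to $b$.

The infinite views are handled by Lemma~\ref{long}.
\end{proof}

\section{From equations to views}\label{equations}

Views compare two databases. It is more convenient to write axioms about one.

\begin{definition}
A \emph{system} consists of an alphabet $\Gamma$, a non-empty \emph{start word} $w$, and finitely many \emph{equations} $K=K'$. Here $K$ and $K'$ are regular languages over $\Gamma$, and $\varepsilon$ belongs to both or to neither. We write $u\subseteq K$ for the equation $u+K=K$. The length set of an equation is that of $K+K'$.

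A \emph{solution} is a structure with vertices $a,b$ such that $w(a,b)$, and $K(x,y)\Leftrightarrow K'(x,y)$ for all equations and all $x,y$. In an \emph{$n$-solution} the equivalence is required only when $\dist(a,x)\le n$ and $\dist(y,b)\le n$. In an \emph{$\infty$-solution} it is required when both distances are finite.
\end{definition}

\begin{lemma}\label{temp}
Take a system and $n\in\N\cup\{\infty\}$ with $n\geq|w|$. If $n$ is finite, assume that all words in the equations have length at most $\ell$. One can construct an instance of QDP such that:
\begin{enumerate}[(a)]
\item if the system has a solution (a finite solution), then there is a counterexample (a finite counterexample);
\item every counterexample yields an $n$-solution on the same set of vertices;
\item there is one view for each equation, with the same length set, and all the other views are homogeneous;
\item if $n$ is finite, then the words of $Q_0$ have length at most $2n+\ell+1$, and the construction takes time polynomial in $n$, $\ell$ and the size of the system.
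\end{enumerate}
\end{lemma}

\begin{proof}
Add a fresh letter $\alpha$ to $\Gamma$. Let $\Sigma$ contain a \emph{cold} copy $c^C$ and a \emph{warm} copy $c^W$ of each letter $c$, including $\alpha$. We use the same superscripts for words and languages. A word is \emph{mixed} if it has letters of both temperatures. The views are:
\begin{itemize}
\item $c^C+c^W$, for each letter $c$;
\item the language $\Mix$ of all mixed words of length two;
\item $K^C+K'^W$, for each equation $K=K'$.
\end{itemize}
Let $n'=2n+\ell+1$, or $n'=\infty$ if $n=\infty$. The query $Q_0$ consists of $(\alpha w)^C$ and of all mixed words of length at most $n'$. The latter are described by the sum of the expressions $\Sigma^i\,\Mix\,\Sigma^j$ with $i+j+2\le n'$, or by $\Sigma^*\,\Mix\,\Sigma^*$. This gives (c) and (d).

For (a), extend a solution with a new vertex $a_0$ and an $\alpha$-edge from $a_0$ to $a$. Use its cold copy as the green structure and its warm copy as the red one. All the views are respected, and $Q_0$ holds from $a_0$ to $b$ in green only.

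For (b), take a counterexample, and call its distinguished vertices $a_0$ and $b$. For $c\in\Gamma$, put a $c$-edge in $\D$ wherever there is a green edge labelled $c^C$ or $c^W$. By the first group of views, using red edges would give the same $\D$.

No mixed red path of length at most $n'$ leads from $a_0$ to $b$. No such green path does either: we could recolour a mixed pair of consecutive edges using $\Mix$, and the other edges one by one, and obtain a mixed red path of the same length. So there is a green path from $a_0$ to $b$ labelled $(\alpha w)^C$. Let $a$ be its second vertex; then $w(a,b)$ holds in $\D$. Recolour this path edge by edge. The red path obtained is neither mixed nor entirely cold, so it is warm. In particular, $a_0$ is joined to $a$ by a green edge $\alpha^C$ and by a red edge $\alpha^W$.

Now let $\dist(a,x)\le n$ and $\dist(y,b)\le n$ in $\D$ (finite, if $n=\infty$). Every green path from $x$ to $y$ of length at most $\ell$ (of any length, if $n=\infty$) extends to a green path from $a_0$ to $b$ which has length at most $n'$ and starts with $\alpha^C$. So it is entirely cold. Likewise every such red path is entirely warm. Therefore
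\[ K(x,y)\text{ in }\D \iff G(K^C+K'^W)(x,y) \iff R(K^C+K'^W)(x,y) \iff K'(x,y)\text{ in }\D. \qedhere \]
\end{proof}

\section{Layered theories}\label{layered}

Our counters will be written in the following language.

\begin{definition}
A \emph{layered theory} of height $N$ has finitely many \emph{sorts}, each with a \emph{rank} in $\{1,\dots,N-1\}$. One of them is the initial sort $\sigma_0$. It has finitely many \emph{labels} $c:\sigma\to\tau$, where the target sort $\tau$ has greater rank than the source sort $\sigma$. A word of labels is \emph{well-sorted} if the target of each label is the source of the next. There are finitely many axioms, of three kinds:
\begin{itemize}
\item $u\subseteq K$, where $K$ is finite, and $u$ and the words of $K$ are non-empty and well-sorted, with a common source and a common target;
\item every vertex of sort $\sigma$ has an incoming edge with a label from a set $K$ of labels with target $\sigma$;
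\item every vertex of sort $\sigma$ has an outgoing edge with a label from a set $K$ of labels with source $\sigma$.
\end{itemize}
A \emph{model} is a structure whose vertices have sorts, whose edges agree with these sorts, which has a vertex of sort $\sigma_0$, and which satisfies the axioms.
\end{definition}

\begin{lemma}\label{theory}
From a layered theory, with $N$ in unary, one can construct in polynomial time an instance of QDP with homogeneous views, in which the words of $Q_0$ have length at most $3N+1$, such that:
\begin{enumerate}[(a)]
\item every model (finite model) yields a counterexample (a finite counterexample);
\item every counterexample $\M$ yields a model whose vertices are pairs consisting of a vertex of $\M$ and a sort.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ consist of the labels, two letters $i_\sigma,o_\sigma$ for each sort $\sigma$, and a padding letter $e$. The \emph{weight} of a label is the difference between the ranks of its target and source. If $\sigma$ has rank $r$, then $i_\sigma$ has weight $r$ and $o_\sigma$ has weight $N-r$. For a letter $c$ of weight $r$ let $\hat c=ce^{r-1}$.

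Take the start word $i_{\sigma_0}o_{\sigma_0}$ and the following inclusions, and then replace every letter $c$ in them by $\hat c$:
\begin{enumerate}[(1)]
\item all axioms of the first kind;
\item $i_\sigma c\subseteq i_\tau$ and $c\,o_\tau\subseteq o_\sigma$, for each label $c:\sigma\to\tau$;
\item $i_\sigma\subseteq\sum_{c\in K} i_{\mathrm{source}(c)}\,c$, for each axiom of the second kind;
\item $o_\sigma\subseteq\sum_{c\in K} c\,o_{\mathrm{target}(c)}$, for each axiom of the third kind.
\end{enumerate}
Within each inclusion all words have the same length, which is at most $N$. Apply Lemma~\ref{temp} with $n=\ell=N$.

A model becomes a solution as follows. Add vertices $a$ and $b$. For every $x$ of sort $\sigma$, add edges $i_\sigma(a,x)$ and $o_\sigma(x,b)$. Interpret $e$ as the identity relation. This proves (a).

For (b), take an $N$-solution. The vertices of the model are the pairs $(x,\sigma)$ with $\hat\imath_\sigma(a,x)$ and $\hat o_\sigma(x,b)$. A label $c:\sigma\to\tau$ joins $(x,\sigma)$ to $(y,\tau)$ if $\hat c(x,y)$. The start word provides a vertex of sort $\sigma_0$. Whenever an axiom requires a path or an edge, (1), (3) or (4) supplies it. By (2), the vertices between its blocks $\hat c$, paired with their sorts, belong to the model. All these uses of the inclusions concern vertices on paths of length $N$ from $a$ to $b$, so they are valid in an $N$-solution.
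\end{proof}

\section{The counters}\label{counters}

A \emph{Mealy machine} has finitely many states, an initial state $\iota$, a transition function $\delta(s,c)$ and an output function $\mathrm{out}(s,c)$. It reads a word from left to right and outputs a word of the same length over the same alphabet. For a base $\beta\geq2$, let $T_0=1$ and $T_j=\beta^{T_{j-1}}$.

\begin{proposition}\label{count}
Let $k\geq1$ and $\beta\geq2$, and let $\Me$ be a Mealy machine whose alphabet contains distinct letters $0$ and $h$. Call $\Me$ \emph{safe} if none of the words $\Me^t(0^{T_{k-1}})$, $t\geq0$, contains $h$. In time polynomial in $k$, $\beta$ and the size of $\Me$, one can construct a layered theory of height $N=4k+3$ such that:
\begin{enumerate}[(a)]
\item if $\Me$ is safe, then the theory has a finite model;
\item if the theory has a model, then $\Me$ is safe and the model has at least $T_{k-1}$ vertices.
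\end{enumerate}
\end{proposition}

\subsection{The theory}

\paragraph*{Values.}
Each vertex will have a \emph{level} $j\in\{0,\dots,k\}$ and will represent a \emph{value} of that level.
\begin{itemize}
\item The only value of level $0$ is the number $0$, and $\Me_0$ is the identity map.
\item For $0<j<k$, the values are the words of length $T_{j-1}$ over $\{0,\dots,\beta-1\}$. We identify them with the numbers $0,\dots,T_j-1$, written with the least significant digit first. The Mealy machine $\Me_j$ adds one modulo $T_j$, keeping the carry in its state.
\item The values of level $k$ are the words of length $T_{k-1}$ over the alphabet of $\Me$, and $\Me_k=\Me$.
\end{itemize}
Thus a value of level $j-1$ is a position in a value of level $j$. The \emph{zero value} of a level is the number $0$ or the word $0\dots0$.

\paragraph*{Sorts and labels.}
A sort consists of a level $j$, a rank $r$ with $2j+1\le r\le N-2j-1$, and a flag, \emph{zero} or \emph{nonzero}. At level $0$ the flag is always zero. The initial sort has level $k$, rank $2k+1$ and flag zero.

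The labels are listed below with their intended meaning. Here $j$ is the level of $x$, and $s$ and $c$ range over the states and letters of $\Me_j$. There is a separate copy of each label for each pair of sorts with the indicated levels and increasing ranks.
\begin{itemize}
\item $\Next(x,y)$, with $y$ of level $j$, says that $\val(y)=\Me_j(\val(x))$.
\item $\Prev(x,y)$, with $y$ of level $j$, says that $\val(x)=\Me_j(\val(y))$.
\item $\In_{s,c}(z,x)$, with $z$ of level $j-1$, says that $\val(x)$ has the letter $c$ at position $\val(z)$, and that $\Me_j$ reaches this position in state $s$.
\item $\Out_{s,c}(x,z)$, with $z$ of level $j-1$, says the same. Only the direction of the edge is different.
\end{itemize}
We write $\Diff(z,z')$ if there is a vertex $t$ such that $\Out_{s,c}(z,t)$ and $\In_{s',c'}(t,z')$, for some $s,s'$ and some $c\neq c'$. This is a certificate that $z$ and $z'$ have different values. At level $0$ it never holds.

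\paragraph*{Axioms.}
In (A1)--(A6) the vertex $x$ has level $j\geq1$ and rank $r$, and $\iota,\delta,\mathrm{out}$ are those of $\Me_j$.
\begin{enumerate}[({A}1)]
\item If $\In_{s,c}(z,x)$, $\Out_{s',c'}(x,z')$ and $c'\neq c$, then $\Diff(z,z')$.
\item If $\In_{s,c}(z,x)$, $\Next(x,y)$, $\Out_{s',c'}(y,z')$ and $c'\neq\mathrm{out}(s,c)$, then $\Diff(z,z')$.
\item If $x$ is flagged zero, then no edge $\In_{s,c}$ with $c\neq0$ enters $x$. Otherwise some such edge does.
\item For some $c$, an edge $\In_{\iota,c}$ enters $x$ from a vertex of rank $r-2$ that is flagged zero.
\item If $\In_{s,c}(z,x)$ and $z$ has rank $r-2$, then there are $z',s',c'$ with $\Next(z,z')$ and $\In_{s',c'}(z',x)$. Here $s'=\delta(s,c)$ unless $z'$ is flagged zero.
\item If $\Prev(z',z)$ and $\In_{s,c}(z,x)$, where $z'$ has rank $r-2$, then $\In_{s',c'}(z',x)$ for some $s',c'$. Again $s'=\delta(s,c)$ unless $z'$ is flagged zero.
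\item Every vertex of level $j\geq0$ and rank $r\geq2j+2$ has an incoming $\Prev$-edge from rank $r-1$.
\item No edge $\In_{s,h}$ enters a vertex of level $k$.
\end{enumerate}
We also include the \emph{mirror image} of each axiom. It is obtained by reversing all edges, replacing each rank $r$ by $N-r$, and exchanging $\In$ with $\Out$ and $\Next$ with $\Prev$. Mirroring preserves the set of sorts and the intended meaning of the labels.

Once the sorts of the universally quantified vertices are fixed, (A4), (A7) and the second half of (A3) are axioms of the second kind. All the others are of the first kind, with $K=\emptyset$ for the prohibitions. So this is a layered theory, and its size is polynomial.

In (A5) and (A6) the vertex of the two called $z,z'$ that lies in the middle of the path must have rank $r-1$. These two axioms let a counter run for arbitrarily many steps while zigzagging between the ranks $r-2$ and $r-1$.

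\subsection{The intended model}

\begin{proof}[Proof of Proposition~\ref{count}(a)]
Take one vertex for each level, each rank allowed at that level, and each value of that level. At level $k$ use only the values $\Me^t(0^{T_{k-1}})$. Flag a vertex zero exactly when it has the zero value. Insert every edge that increases rank and whose intended meaning is true. This finite structure is symmetric under mirroring, so it is enough to check (A1)--(A8).

The premises of (A1) and (A2) imply $\val(z)\neq\val(z')$. So the level $j-1$ of $z$ and $z'$ is positive, and their values differ at some position $i$. Let $t$ be the vertex of level $j-2$ with value $i$ and with the rank $r$ of $x$. This rank is allowed at level $j-2$, and it lies strictly between the ranks of $z$ and $z'$. Hence $t$ witnesses $\Diff(z,z')$.

The ranks $r-2$ and $r-1$ are allowed at level $j-1$, so (A3) and (A4) hold. In (A5) and (A6), $\val(z')=\val(z)+1$ modulo $T_{j-1}$. Unless $z'$ is flagged zero, it is therefore the next position after $z$, and the state there is $\delta(s,c)$. Axiom (A7) holds because the values used at level $j$ are closed under $\Me_j$. Axiom (A8) holds because $\Me$ is safe.
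\end{proof}

\subsection{Every model counts}

\begin{lemma}\label{values}
In every model, each vertex $x$ can be assigned a value $\val(x)$ of its level so that:
\begin{enumerate}[(i)]
\item if $\In_{s,c}(z,x)$ or $\Out_{s,c}(x,z)$, then $\val(x)$ has the letter $c$ at position $\val(z)$;
\item $x$ is flagged zero if and only if $\val(x)$ is the zero value;
\item the edges $\Next$ and $\Prev$ have their intended meaning.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the level. Level $0$ is trivial. Suppose the claims hold at level $j-1$. By (i), at that level
\begin{equation}\label{diff}
\Diff(z,z') \quad\text{implies}\quad \val(z)\neq\val(z').
\end{equation}
Let $x$ have level $j$ and rank $r$, and put $T=T_{j-1}$. We construct vertices $z_0,\dots,z_{T-1}$ of level $j-1$, with ranks alternating between $r-2$ and $r-1$, such that
\[ \val(z_i)=i,\qquad \In_{s_i,c_i}(z_i,x),\qquad s_0=\iota,\qquad s_{i+1}=\delta(s_i,c_i). \]
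Axiom (A4) gives $z_0$. If $z_i$ has rank $r-2$, then (A5) gives $z_{i+1}$. If $z_i$ has rank $r-1\geq 2j$, then (A7) gives $z_{i+1}$ with $\Prev(z_{i+1},z_i)$, and (A6) joins it to $x$. In both cases $\val(z_{i+1})=i+1$ by (iii). So $z_{i+1}$ is not flagged zero, by (ii), and $s_{i+1}$ is as claimed.

The mirror axioms likewise give vertices $z'_0,\dots,z'_{T-1}$ with $\val(z'_i)=i$ and $\Out_{s'_i,c'_i}(x,z'_i)$, where $s'_0=\iota$ and $s'_{i+1}=\delta(s'_i,c'_i)$.

Consider any edge $\In_{s,c}(z,x)$, and let $i=\val(z)$. By (A1) and (\ref{diff}), applied to $z$ and $z'_i$, we have $c=c'_i$. In the same way, every $\Out$-edge from $x$ to a vertex of value $i$ carries the letter $c_i$. In particular $c_i=c'_i$. Define
\[ \val(x)=c_0c_1\dots c_{T-1}. \]
Then (i) holds, and $s_i=s'_i$ is the state in which $\Me_j$ reaches position $i$ of $\val(x)$. Claim (ii) follows from (A3) and (i).

For (iii), suppose $\Next(x,y)$. Take the vertex $z_i$ constructed for $x$ and the vertex $z'_i$ constructed for $y$. They have equal values. So, by (A2) and (\ref{diff}), the letter of $\val(y)$ at position $i$ is $\mathrm{out}(s_i,c_i)$. As this holds for all $i$, we get $\val(y)=\Me_j(\val(x))$. The argument for $\Prev$ is the mirror image of this one.
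\end{proof}

\begin{proof}[Proof of Proposition~\ref{count}(b)]
Let $x_0$ be a vertex of the initial sort. Its value is $0^{T_{k-1}}$. The mirror image of (A7), and (A7) itself, alternately give vertices with
\[ \Next(x_0,x_1),\quad \Prev(x_2,x_1),\quad \Next(x_2,x_3),\quad\dots \]
whose ranks alternate between $2k+1$ and $2k+2$. By Lemma~\ref{values}, $\val(x_t)=\Me^t(0^{T_{k-1}})$. Every letter of $\val(x_t)$ appears on an $\In$-edge entering $x_t$, so by (A8) it is not $h$. The vertices $z_i$ constructed for $x_0$ have $T_{k-1}$ different values.
\end{proof}

\section{Source of hardness}\label{source}

It remains to let $\Me$ compute. This is a standard simulation.

\begin{proof}[Proof of hardness in Theorem~\ref{main}]
Take a deterministic one-tape Turing machine that halts on an input $v$ within $t^*\le\exp_j(\beta)$ steps, where $\beta\geq3$. Write $\gamma_t(i)$ for the content of cell $i\in\mathbb{Z}$ at time $t$, including the state if the head is there. The input starts at cell $0$, and so does the head. There is a local rule $f$ with
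\[ \gamma_{t+1}(i)=f(\gamma_t(i-1),\gamma_t(i),\gamma_t(i+1)). \]
We may assume that one particular content $h$ appears if and only if the machine accepts.

Put $d_t(i)=\gamma_t(i-t)$. Then $d_t(i)$ is blank for $i<0$, and
\[ d_{t+1}(i)=f(d_t(i-2),d_t(i-1),d_t(i)). \]
Let $0$ be a fresh letter. On words that start with $0$, the Mealy machine $\Me$ outputs $d_0(0)d_0(1)\dots$, which it has hard-wired. On other words it applies the last formula, remembering the two previous letters, which are initially blank. So $\Me^{t+1}(0^T)=d_t(0)\dots d_t(T-1)$.

In $d_t$ the head is at a position between $0$ and $2t$. Let $k=j+3$. Since $T_{j+1}\geq\exp_j(\beta)\ge t^*$, we have $T_{k-1}\geq3^{t^*}\geq2t^*+1$. Hence $\Me$ is safe if and only if $v$ is rejected.

Proposition~\ref{count} and Lemma~\ref{theory} now give an instance with homogeneous views in which $Q_0$ is determined if and only if $v$ is accepted. The words of $Q_0$ have length at most $3(4k+3)+1=12j+46$. For a fixed Turing machine, the construction takes time polynomial in $j$, $\beta$ and $|v|$. With $j$ fixed and $\beta$ polynomial in $|v|$, we obtain $j$-\textsc{ExpTime}-hardness. With $\beta=3$ and $j$ elementary in $|v|$, we obtain \Tower-hardness.
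\end{proof}

Now take $\beta=2$ and let $\Me$ be the identity. The theory has $O(k^2)$ sorts. So we get an instance of size polynomial in $k$ that has a finite counterexample, but all of whose counterexamples have $\Omega(T_{k-1}/k^2)$ vertices.

\section{One view that is not tame}\label{onewild}

We prove Theorem~\ref{wild} by reduction from the word problem. Its instance consists of an alphabet $A$, finitely many relations $u_i=v_i$, and two words $w,w'$, all words being non-empty. The instance is \emph{derivable} if the relations transform $w$ into $w'$. It is \emph{finitely refutable} if some homomorphism from $A^+$ to a finite semigroup satisfies all the relations and separates $w$ from $w'$.

\begin{lemma}[\cite{G66,GL84}]\label{gurevich}
No decidable set contains all derivable instances and no finitely refutable one.
\end{lemma}

\paragraph*{The system.}
Take fresh letters $e$ and $z$, and the equation $z=\emptyset$. The only equation that is not homogeneous is the following one. Its length set is $P$.
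\begin{itemize}
\item If $0\notin P$, pick $p<q$ in $P$ and take $e^p=e^q+\sum_{i\in P\setminus\{p,q\}}z^i$.
\item If $0\in P$, pick a positive $p\in P$, put $q=2p$, and take $\varepsilon=\varepsilon+e^p+\sum_{i\in P\setminus\{0,p\}}z^i$.
\end{itemize}
Add to $A$ two end markers $\vdash,\dashv$ and two \emph{shortcuts} $\lambda,\rho$. Consider the rules
\[ u_i\to v_i,\qquad v_i\to u_i,\qquad {\vdash}\to\lambda,\qquad {\dashv}\to\rho,\qquad \lambda c\to\lambda,\qquad c\rho\to\rho\qquad(c\in A). \]
Let $r=(q-p)(p+1)$. Encode each letter $c$ of the enlarged alphabet by the block $\hat c=ce^{r-1}$, and encode words block by block. For each rule $u\to v$, append letters $e$ to the shorter of $\hat u$ and $\hat v$ until the lengths agree, and take the inclusion of the first word in the second. Finally, take the equation $\widehat{{\vdash}w'{\dashv}}=\emptyset$ and the start word $\widehat{{\vdash}w{\dashv}}$.

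Let $\ell$ be the greatest length of a word in this system, the start word included. Apply Lemma~\ref{temp} with $n=4\ell$. The resulting instance has the form required in Theorem~\ref{wild}. By Lemmas~\ref{temp} and~\ref{gurevich}, that theorem follows from the next two lemmas.

\begin{lemma}
If the instance of the word problem is finitely refutable, then the system has a finite solution.
\end{lemma}

\begin{proof}
Let $\varphi$ be the separating homomorphism. As vertices take $a$, $b$, and the elements of the semigroup with an identity $1$ adjoined. For $c\in A$, draw a $c$-edge from each element $x$ to $x\varphi(c)$. Draw an edge $\vdash$ from $a$ to $1$, and an edge $\dashv$ from $\varphi(w)$ to $b$. Let $\lambda$ and $\rho$ be the full relation, $e$ the identity relation, and $z$ the empty relation. All the equations hold.
\end{proof}

\begin{lemma}
If the instance of the word problem is derivable, then the system has no $4\ell$-solution.
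\end{lemma}

\begin{proof}
Suppose it has one. We first show that
\begin{equation}\label{stretch}
e^p(x,y)\iff e^q(x,y)\qquad\text{whenever } \dist(a,x)\le3\ell \text{ and } \dist(y,b)\le3\ell.
\end{equation}
Let $0\notin P$. No path labelled $z^i$ with $i\in P$ leads from $x$ to $y$, since its first edge would violate $z=\emptyset$. So (\ref{stretch}) is our special equation. Let $0\in P$. Then $e^p(x,y)$ implies $x=y$, and hence $e^{2p}(x,y)$. Conversely, the midpoint of a path labelled $e^{2p}$ from $x$ to $y$ must equal $x$, and so $e^p(x,y)$.

Call a pair $(x,y)$ \emph{close} if $\dist(a,x)\le2\ell$ and $\dist(y,b)\le2\ell$. Every block ends with $e^p$, and all padding has length divisible by $q-p$. So, for a close pair, padding can be added and removed by repeated use of (\ref{stretch}). It follows that $\hat u(x,y)$ implies $\hat v(x,y)$ for every rule $u\to v$ and every close pair.

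Consider a path from $a$ to $b$ labelled $\widehat{{\vdash}v{\dashv}}$, with $v\in A^+$. Its \emph{joints} are the vertices between consecutive blocks. Call the path \emph{$d$-near} if each joint $x$ has $\dist(a,x)\le d$ and $\dist(x,b)\le d$. We claim that a $2\ell$-near path is in fact $r$-near. Indeed, $(a,x)$ is close for each joint $x$. Going from left to right, the rules ${\vdash}\to\lambda$ and $\lambda c\to\lambda$ give $\hat\lambda(a,x)$ for all joints. Symmetrically, $\hat\rho(x,b)$ holds for all joints.

The path of the start word is $\ell$-near, and hence $r$-near. Applying a relation between two joints of an $r$-near path gives an $(r+\ell)$-near path. Since $r\le\ell$, this path is again $r$-near. So we can follow the entire derivation, and we reach a path from $a$ to $b$ labelled $\widehat{{\vdash}w'{\dashv}}$. This contradicts the last equation.
\end{proof}

\section{And now the query is infinite}\label{infinite}

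For a finite query and arbitrary regular views, Lemma~\ref{long} reduces unrestricted determinacy to first order validity, so it is recursively enumerable. For infinite queries the situation is very different.

\begin{proof}[Proof of Theorem~\ref{pi}]
\emph{Upper bound.} Given a counterexample, start from $a$ and $b$ and repeatedly add a witnessing path for every view, and for $Q_0$, in every colour in which it holds between two vertices chosen so far. This yields a countable counterexample. The existence of a counterexample whose vertices are natural numbers is a $\Sigma^1_1$ statement.

\smallskip\noindent
\emph{The reduction.} It is $\Pi^1_1$-complete to tell whether a given primitive recursive tree $\mathcal{T}\subseteq\N^*$ has no infinite branch \cite{R87}. For $f:\N\to\N$ let
\[ \xi_f={\triangleright}\,1^{f(0)}0\,1^{f(1)}0\dots \]
Construct a deterministic Turing machine with one tape, infinite to the right, which starts in state $q_0$ on the first cell of $\xi_f$ and never moves left of it. Using a second track as work space, it tests the prefixes of $f$ one by one, and enters a state $h$ if one of them is not in $\mathcal{T}$. Describe its moves by the usual rewriting rules $qc\to c'q'$ and $dqc\to q'dc'$. Then $f$ is a branch of $\mathcal{T}$ if and only if no prefix of $q_0\xi_f$ rewrites to a word containing $h$.

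Let $g$ be a fresh letter. The system has the start word $q_0{\triangleright}g$, the inclusion $u\subseteq v$ for each rule $u\to v$, the equation $h=\emptyset$, and the inclusion
\[ g\subseteq 1^*0g. \]
Apply Lemma~\ref{temp} with $n=\infty$. The rules preserve length, so one view is infinite and all the others are homogeneous. We show that a counterexample exists if and only if $\mathcal{T}$ has an infinite branch.

\smallskip\noindent
\emph{From a counterexample to a branch.} A counterexample yields an $\infty$-solution. Apply the inclusion $g\subseteq1^*0g$ again and again to the last edge of the start path. This defines a function $f$ such that, for each $i$, the word $q_0{\triangleright}1^{f(0)}0\dots1^{f(i)}0g$ labels a path from $a$ to $b$. So does every word obtained from it by rewriting. None of these words contains $h$, and therefore $f$ is a branch.

\smallskip\noindent
\emph{From a branch to a counterexample.} Let $f$ be a branch. Introduce letters $g_0,g_1,\dots$ and additional rules $g_i\to1^{f(i)}0g_{i+1}$. Let $Z$ be the set of words derivable from $q_0{\triangleright}g_0$. The machine's rules do not mention the letters $g_i$, so in any derivation the additional rules can be applied first. Hence no word of $Z$ contains $h$.

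Take as vertices all prefixes of words of $Z$, and draw a $c$-edge from $x$ to $y$ if $y\to^*xc$. For every non-empty word $u$ and all vertices $x,y$,
\[ u(x,y)\iff y\to^*xu. \]
The implication from left to right is an induction on $|u|$. Conversely, if $y\to^*xu$, then $xu$ is a prefix of a word of $Z$. The required path visits the vertices $xu'$, for the proper prefixes $u'$ of $u$, and then $y$.

So $u(x,y)$ implies $v(x,y)$ for each rule $u\to v$. There is no $h$-edge, as it would give a word of $Z$ containing $h$. Rename every $g_i$ to $g$, and put $a=\varepsilon$ and $b=q_0{\triangleright}g_0$. The result is a solution, and Lemma~\ref{temp}(a) turns it into a counterexample.
\end{proof}

\end{document}
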